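# A short proof of the convergence of the proximal method with a general perturbation on admissible complete CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Kajimura and Kimura on the proximal point algorithm in an admissible complete CAT(1) space. The objective function is proper, lower semicontinuous and convex and has a minimizer, the parameters have a divergent sum, and the iterates are assumed to exist. We obtain both their estimate of the function values and the Δ-convergence directly from the definitions. The perturbation $\varphi(\cos d(\cdot,x))$ need not be differentiable: it suffices that $\varphi$ is nonnegative and strictly decreasing, with $\varphi(1)=0$ and $\varphi(c)=O(1-c)$ as $c\uparrow1$.

## 1 Introduction

The proximal point algorithm goes back to Martinet [11], Rockafellar [14], and Brézis and Lions [4] in Hilbert spaces, and Bačák [2] extended it to complete CAT(0) spaces. On an admissible complete CAT(1) space $X$, it takes the form

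$$x_{n+1}\in\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1{\lambda_n}\varphi(\cos d(y,x_n))\right\},$$

where $f$ is a proper lower semicontinuous convex function having a minimizer, $\lambda_n>0$, and $\sum_{n=1}^\infty\lambda_n=\infty$. The case $\varphi(c)=1/c-c$ was treated independently by Kimura and Kohsaka [10] and by Espínola and Nicolae [7].

Kajimura and Kimura [9, Theorem 4.1] allowed a strictly decreasing, continuously differentiable $\varphi$ with $\varphi(1)=0$, provided that the resolvents are single-valued and $\varphi'$ is strictly increasing or nonincreasing. They obtained two conclusions:

- there is $L<0$ such that, for every minimizer $p$ and every $n$,
$$f(x_{n+1})-f(p)\leqq\frac{\pi L}{2\sum_{k=1}^n\lambda_k}(\cos d(x_1,p)-1);$$
- $\{x_n\}$ is Δ-convergent to a minimizer of $f$.

The proofs in [7, 9, 10] share one plan. They derive a variational inequality by differentiating the perturbation along a geodesic issuing from $x_{n+1}$, bound the derivative along the orbit, and sum. They then quote three results on Δ-convergence: the existence of Δ-convergent subsequences, the Δ-lower semicontinuity of $f$, and an Opial-type lemma.

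In this paper, we prove the theorem without that variational inequality and without these three results. The estimate comes from comparing $x_{n+1}$ with one explicit point between $x_n$ and $p$. All the geometry is contained in one elementary maximization lemma, which we prove in full. No case distinction on $\varphi$ is needed, and the hypotheses on $\varphi'$ disappear.

The ingredients have precedents, and our contribution is to combine them so that nothing else is required.

- Lemma 2.1 merges known facts on metric projections and asymptotic centers [6]. Its midpoint argument is the one used in [10, Theorem 4.1].
- Ohta [13, Proposition 4.6 and Remark 4.7] used, for the quadratic perturbation, the fact that a proximal step is a projection onto a sublevel set.
- Comparison with a point between the current iterate and a minimizer is familiar from the analysis of the Frank–Wolfe method [8] and from Nesterov [12]; see [3] for a Riemannian version. Telescoping such a recursion with power weights appears in [5].
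- Identifying the asymptotic centers of the subsequences of a Fejér monotone sequence is a standard argument; see [1, Section 6].

## 2 Preliminaries

Let $X$ be a metric space in which any two points $x,y$ are joined by a unique geodesic. For $t\in[0,1]$, we write $tx\oplus(1-t)y$ for the point of this geodesic at distance $t\,d(x,y)$ from $y$. We call $X$ an admissible CAT(1) space if all distances in $X$ are less than $\pi/2$ and

$$\cos d(tx\oplus(1-t)y,z)\sin\ell\geqq\cos d(x,z)\sin(t\ell)+\cos d(y,z)\sin((1-t)\ell)\tag{1}$$

for all $x,y,z\in X$ and $t\in[0,1]$, where $\ell=d(x,y)$. From now on, $X$ denotes an admissible complete CAT(1) space.

A subset of $X$ is convex if it contains the geodesic between any two of its points. A function $f\colon X\to\left]-\infty,\infty\right]$ is proper if it takes a finite value, and convex if $f(tx\oplus(1-t)y)\leqq tf(x)+(1-t)f(y)$ for $x,y\in X$ and $t\in\left]0,1\right[$. The sublevel sets of a lower semicontinuous convex function are closed and convex.

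The asymptotic center $\mathcal A(\{y_i\})$ of a sequence $\{y_i\}$ is the set of minimizers of $y\mapsto\limsup_i d(y,y_i)$ on $X$. Since the cosine is continuous and strictly decreasing on $[0,\pi/2]$, it is also the set of maximizers of

$$h(y)=\liminf_{i\to\infty}\cos d(y,y_i).\tag{2}$$

A sequence is Δ-convergent to $z$ if each of its subsequences has asymptotic center $\{z\}$.

**Lemma 2.1.** *Let $C\subset X$ be nonempty, closed and convex, let $h$ be given by (2), and suppose that $M=\sup_C h>0$. Then $h$ has a unique maximizer $u$ on $C$, and*

$$h(y)\leqq h(u)\cos d(u,y)\quad\text{for all }y\in C.$$

*Proof.* Let $a,b\in C$ and $0<s<\ell=d(a,b)$. Apply (1) to $z=y_i$ and the point of the geodesic from $a$ to $b$ at distance $s$ from $a$. This point lies in $C$, so taking lower limits gives

$$h(a)\sin(\ell-s)+h(b)\sin s\leqq M\sin\ell.\tag{3}$$

For $s=\ell/2$, this reads $h(a)+h(b)\leqq2M\cos(d(a,b)/2)$. Hence a maximizing sequence in $C$ is a Cauchy sequence. Since $h$ is 1-Lipschitz, its limit $u\in C$ satisfies $h(u)=M$.

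For $y\in C\setminus\{u\}$, take $a=u$ and $b=y$ in (3). Then

$$h(y)\leqq M\,\frac{\sin\ell-\sin(\ell-s)}{\sin s}\to M\cos\ell\quad(s\downarrow0).$$

This is the required inequality, and it shows that $h(y)<M$. □

For a constant sequence $y_i=x$, the hypothesis $M>0$ holds by admissibility. The lemma then says that $C$ has a unique point $u$ nearest to $x$, and that

$$\cos d(x,y)\leqq\cos d(x,u)\cos d(u,y)\quad\text{for all }y\in C.\tag{4}$$

## 3 Properties of a resolvent

In the rest of the paper, $f\colon X\to\left]-\infty,\infty\right]$ is a proper lower semicontinuous convex function, and $\varphi\colon\left]0,1\right]\to\left[0,\infty\right[$ satisfies the following conditions:

- $\varphi$ is strictly decreasing and $\varphi(1)=0$;
- $\limsup_{c\uparrow1}\varphi(c)/(1-c)<\infty$.

Every perturbation considered in [9] satisfies them, because there the quotient tends to the real number $-\varphi'(1)$. For $\lambda>0$ and $x\in X$, put

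$$R_\lambda x=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1\lambda\varphi(\cos d(y,x))\right\}.$$

We do not require this set to be a singleton. Since $f$ is proper, $f$ is finite on it.

**Lemma 3.1.** *If $u\in R_\lambda x$ and $p\in\operatorname{argmin}_Xf$, then $d(u,p)\leqq d(x,p)$.*

*Proof.* Let $C=\{y\in X\mid f(y)\leqq f(u)\}$. For $y\in C$, the minimality of $u$ forces $\varphi(\cos d(u,x))\leqq\varphi(\cos d(y,x))$, that is, $d(u,x)\leqq d(y,x)$. Thus $u$ is the point of $C$ nearest to $x$. Since $p\in C$, (4) gives $\cos d(x,p)\leqq\cos d(u,p)$. □

## 4 The proximal point algorithm

The following theorem contains [9, Theorem 4.1].

**Theorem 4.1.** *Let $X$, $f$ and $\varphi$ be as above, and suppose that $\operatorname{argmin}_Xf$ is nonempty. Let $\{\lambda_n\}\subset\left]0,\infty\right[$ satisfy $\sum_{n=1}^\infty\lambda_n=\infty$, and let $\{x_n\}$ be a sequence in $X$ with $x_{n+1}\in R_{\lambda_n}x_n$ for all $n\in\mathbb N$. Then there is a real number $L<0$ such that*

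$$f(x_{n+1})-f(p)\leqq\frac{\pi L}{2\sum_{k=1}^n\lambda_k}(\cos d(x_1,p)-1)$$

*for all $p\in\operatorname{argmin}_Xf$ and $n\in\mathbb N$. Furthermore, $\{x_n\}$ is Δ-convergent to an element of $\operatorname{argmin}_Xf$.*

*Proof.* Fix a minimizer $q$ and $r\in\left]0,\pi/2\right[$ with $d(x_1,q)\leqq r$, and put

$$K=\sup_{0<s\leqq r}\frac{\varphi(\cos s)}{s^2}>0.$$

The quotient is bounded near $0$ because $1-\cos s\leqq s^2/2$, and away from $0$ because $\varphi(\cos s)\leqq\varphi(\cos r)$. Hence $K<\infty$. We prove the estimate with $L=-8K$.

Let $p$ be a minimizer and $D=d(x_1,p)$. We may assume that $D\leqq r$, since otherwise the estimate for $q$ implies the one for $p$. Put $e_n=f(x_n)-f(p)$, $S_0=0$ and $S_n=\sum_{k=1}^n\lambda_k$. For $n\in\mathbb N$, let

$$t=1-\frac{S_{n-1}^2}{S_n^2}=\frac{\lambda_n(S_n+S_{n-1})}{S_n^2}\leqq\frac{2\lambda_n}{S_n},\qquad y=tp\oplus(1-t)x_n.$$

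By Lemma 3.1, $d(y,x_n)=t\,d(x_n,p)\leqq tD\leqq r$. The minimality of $x_{n+1}$, the nonnegativity of $\varphi$ and the convexity of $f$ yield

$$e_{n+1}\leqq f(y)-f(p)+\frac{\varphi(\cos d(y,x_n))}{\lambda_n}\leqq(1-t)e_n+\frac{Kt^2D^2}{\lambda_n}.$$

For $n=1$ we have $y=p$ and the term containing $e_1$ is absent, so $f(x_1)=\infty$ is allowed. Multiplying by $S_n^2$, we get

$$S_n^2e_{n+1}\leqq S_{n-1}^2e_n+4KD^2\lambda_n,$$

and summation gives $S_n^2e_{n+1}\leqq4KD^2S_n$. Since $1-\cos D\geqq D^2/2-D^4/24\geqq D^2/3$ and $3<\pi$, it follows that

$$e_{n+1}\leqq\frac{4KD^2}{S_n}\leqq\frac{4\pi K}{S_n}(1-\cos D).$$

This is the desired estimate. In particular, $f(x_n)\to\min f$.

We turn to the Δ-convergence. Take any subsequence $\{x_{n_i}\}$, and put

$$g(y)=\liminf_{n\to\infty}\cos d(y,x_n),\qquad h(y)=\liminf_{i\to\infty}\cos d(y,x_{n_i}).$$

Then $g\leqq h$, and $g(q)\geqq\cos r>0$ by Lemma 3.1. By Lemma 2.1, $g$ and $h$ have unique maximizers $z$ and $w$ on $X$, respectively. It suffices to show that $w$ minimizes $f$ and that $w=z$.

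Let $\alpha>\min f$, and let $u$ be the point of $C=\{y\in X\mid f(y)\leqq\alpha\}$ nearest to $w$. Since $x_{n_i}\in C$ for all large $i$, (4) gives

$$0<h(w)\leqq h(u)\cos d(w,u)\leqq h(w)\cos d(w,u).$$

Hence $w=u\in C$. As $\alpha$ is arbitrary, $w$ minimizes $f$. By Lemma 3.1, the whole sequence $\{d(w,x_n)\}$ is therefore convergent, and so

$$g(w)=h(w)\geqq h(z)\geqq g(z).$$

Thus $w$ maximizes $g$, which means that $w=z$. □

**Remark 4.2.** The statement of [9, Theorem 4.1] leaves $L$ unspecified. If $\varphi$ is continuously differentiable, the mean value theorem shows that our constant satisfies $|L|\leqq4\max_{[\cos r,1]}|\varphi'|$. For $r=d(x_1,q)>0$, the proof in [9] produces this maximum without the factor $4$. So the shorter argument costs at most that factor.

**Remark 4.3.** The growth condition on $\varphi$ at $1$ cannot simply be omitted. Take $X=[0,1]$, $f(y)=y$, $\varphi=\arccos$, $\lambda_n=1/2$ and $x_1=1$. Then $x_n=1$ for all $n$, whereas the minimizer of $f$ is $0$.
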